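# Optimal High-Probability Regret for Thompson Sampling in Linear Quadratic Control Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Abeille & Lazaric (2018) proved that Thompson sampling (TS) has regret $\widetilde O(\sqrt T)$ with probability $1-\delta$ in linear quadratic (LQ) problems with a scalar state. Later work reached this rate in any dimension, without identifying the best bound that can hold with probability $1-\delta$. We identify that bound and attain it with TS, by rescheduling the variance of the samples. With $d$ inputs and any state dimension, the smallest achievable $(1-\delta)$-quantile of the pseudo-regret equals that of $2\sqrt{dT}\,\|ZF\|$, up to $o(\sqrt T)$. Here $Z$ is a standard Gaussian matrix and $F$ is an explicit matrix of the system. The result is uniform over $\delta$ between $e^{-T^c}$ and $1/2$. For the regret itself we prove the bound $2d\|F\|\sqrt T+\sqrt{2\nu T\log(1/\delta)}+o(\sqrt T)$, with an explicit $\nu$ that no algorithm can improve. We also compute the regret of the original variance schedule, which is of exact order $\sqrt{T\log T}$.

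## 1. Introduction

A controller that does not know its system must pay for information, and it should buy more when a more reliable guarantee is required. LQ control is the standard model for this trade-off with continuous states and actions. Optimism achieves regret $\widetilde O(\sqrt T)$ there (Abbasi-Yadkori & Szepesvári, 2011). TS replaces the search for an optimistic model by a random draw.

Ouyang et al. (2017) bounded the Bayesian regret of TS. In the frequentist setting, Abeille & Lazaric (2017; 2018) obtained $\widetilde O(T^{2/3})$ and then $\widetilde O(\sqrt T)$, for state dimension $n=1$. Faradonbeh et al. (2020) gave asymptotic rates for an episodic version that starts from a stabilizing controller. Kargin et al. (2022) proved $\widetilde O(\sqrt T)$ in any dimension by adding a phase of input noise.

Sharper results are known for certainty equivalence with input noise. Simchowitz & Foster (2020) proved a bound of order $\sqrt{d^2nT\log(1/\delta)}$, up to powers of system norms, and a lower bound of order $\sqrt{d^2nT}$ in expectation. Wang & Janson (2021) computed the exact regret of one such algorithm, which exceeds $\sqrt T$ by a logarithmic factor. Ziemann & Sandberg (2022) gave instance-dependent lower bounds, again in expectation. None of these results determines the optimal regret at a given confidence level.

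In this paper we prove upper and lower bounds at confidence $1-\delta$ with matching constants. The upper bounds hold for TS in any dimension, with no input noise and no initial stabilizing controller. The lower bounds hold for every algorithm. Both reduce to one Gaussian problem, in which information $W$ costs $\mathrm{Tr}\,W$ and leaves an error that costs $T\|W^{-1/2}ZF\|^2$. We solve this problem exactly at every confidence level.

## 2. Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_2$ for the spectral norm, and $\|A\|_V=\|V^{1/2}A\|$. A standard Gaussian matrix has independent $\mathcal N(0,1)$ entries. Throughout,
$$\delta\in(0,1/2],\qquad \ell=\log(1/\delta),\qquad L=\log(8T/\delta).$$

**The control problem.** The state $x_t\in\mathbb R^n$ starts at $x_0=0$. Under the control $u_t\in\mathbb R^d$,
$$x_{t+1}=A_*x_t+B_*u_t+\epsilon_{t+1},\qquad c_t=x_t^\top Qx_t+u_t^\top Ru_t .$$
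We set $\theta^\top=(A,B)$ and $z_t=(x_t,u_t)$. The $\sigma$-field $\mathcal F_t$ contains everything up to the choice of $u_t$, and $\mathcal F_t^x=\sigma(\mathcal F_{t-1},x_t)$.

**Assumption 1.** *Given $\mathcal F_t$, the noise $\epsilon_{t+1}$ has law $\mathcal N(0,I)$.*

**Assumption 2.** *$Q$ and $R$ are known and positive definite, $\theta_*$ is stabilizable, and $A_*\ne0$.*

The Riccati solution $P(\theta)$ and the optimal gain $K(\theta)$ are smooth on the open set of stabilizable systems (Lancaster & Rodman, 1995). The closed loop $A_c=A+BK$ is stable, the optimal average cost is $J=\mathrm{Tr}P$, and
$$P=Q+K^\top RK+A_c^\top PA_c,\qquad RK+B^\top PA_c=0.\tag{1}$$
Quantities without an argument are evaluated at $\theta_*$. Let $\Sigma$ solve $\Sigma=I+A_c\Sigma A_c^\top$, and define
$$\Psi=R+B_*^\top PB_*,\qquad G=PA_c,\qquad F=G\Sigma^{1/2},$$
$$m=\|F\|^2,\qquad \mu=\|F\|_2^2,\qquad \sigma^2=2\,\mathrm{Tr}(P^2)+4m,\qquad \nu=\sigma^2+4d\mu .$$
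By (1), $A_c=0$ would force $K=0$ and then $A_*=0$. Hence $m>0$.

We work in the coordinates
$$y_t=\Psi^{1/2}(u_t-Kx_t),\qquad \alpha=\big(A-A_*+(B-B_*)K\big)^\top,\qquad e=\Psi^{-1/2}(B-B_*)^\top,$$
in which $(\theta-\theta_*)^\top z_t=\alpha^\top x_t+e^\top y_t$. Optimal play reveals nothing about $e$, although the optimal gain depends on it. This observation and the following expansion are known (Polderman, 1986; Simchowitz & Foster, 2020).

**Proposition 1.** *Near $\theta_*$, $\ \Psi^{1/2}(K(\theta)-K)=-eG+O(\|\alpha\|+\|e\|^2)$.*

*Proof.* By smoothness, it suffices to differentiate (1) in a direction with $\alpha=0$, where $dA_c=B_*\,dK$. The first equation gives $dP=A_c^\top dP\,A_c$, so $dP=0$. The second then gives $\Psi\,dK=-dB^\top G$. ∎

**The learning problem.** The regret and the pseudo-regret are
$$R_T=\sum_{t=0}^T(c_t-J),\qquad \bar R_T=\sum_{t<T}\|y_t\|^2 .$$
The term $\|y_t\|^2$ is the gap between $u_t$ and the best control in the Bellman equation. Thus $\bar R_T$ measures the loss due to the learner's decisions, while $R_T$ also contains fluctuations that the optimal controller would suffer.

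For a fixed $\lambda>0$, the least-squares estimate is $\widehat\theta_t=V_t^{-1}\sum_{s<t}z_sx_{s+1}^\top$, where $V_t=\lambda I+\sum_{s<t}z_sz_s^\top$.

**Proposition 2** (Abbasi-Yadkori et al., 2011, Thm. 1 applied to each column, and Lem. 11). *Let $(\zeta_t)$ be adapted, let $\Lambda\succ0$ be deterministic, and put $\Lambda_t=\Lambda+\sum_{s<t}\zeta_s\zeta_s^\top$. With probability $1-\delta'$, for all $t$,*
$$\Big\|\sum_{s<t}\zeta_s\epsilon_{s+1}^\top\Big\|^2_{\Lambda_t^{-1}}\le n\log\frac{\det\Lambda_t}{\det\Lambda}+2n\log\frac n{\delta'} .$$
*Moreover, $\sum_{s<t}\min(1,\|z_s\|^2_{V_s^{-1}})\le2\log\det(V_t/\lambda)$ always holds.*

If $\|\theta_*\|\le S$, it follows that with probability $1-e^{-L}$, for all $t$,
$$\|\widehat\theta_t-\theta_*\|_{V_t}\le r_t:=n\sqrt{2L+\log\det(V_t/\lambda)}+\sqrt\lambda\,S.\tag{2}$$

## 3. Thompson Sampling for LQR

The learner is given a compact set $\mathcal S$ of stabilizable systems and an integer $h\ge1$ such that $\|\theta\|\le S$ and $\|A_c(\theta)^h\|_2\le\rho<1$ on $\mathcal S$. Abeille & Lazaric (2018) take $h=1$, and their analysis also relies on compactness (their Prop. 5). By (1), every compact set of stabilizable systems qualifies for some $h$.

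> **Algorithm 1.** Let $t_0=h\lceil T^{1/4}\rceil$. For $t=0,\dots,T$:
>
> 1. If $t<t_0$ and $h$ does not divide $t$, keep $\widetilde\theta_t=\widetilde\theta_{t-1}$.
> 2. Otherwise, draw $\widehat\theta_t+\beta_tV_t^{-1/2}\eta$, with $\eta$ a fresh standard Gaussian matrix, until the draw lies in $\mathcal S$. Call it $\widetilde\theta_t$.
> 3. Play $u_t=K(\widetilde\theta_t)x_t$ and update the estimate.

Holding samples to handle closed loops that are not contractions is an idea of Kargin et al. (2022). We study two schedules for $\beta_t$.

**The original schedule** is $\beta_t=r_t$. With $h=1$, this is exactly the algorithm of Abeille & Lazaric (2018).

**The tuned schedule** depends on a target function $w(\theta)>0$. With $\tau=\lceil T/L^6\rceil$,
$$\beta_t=\begin{cases}r_t,&t<t_0,\\[2pt] b:=w(\widehat\theta_{t_0})\sqrt{T/\big(2\tau\,m(\widehat\theta_{t_0})\big)},&t_0\le t<\tau,\\[2pt] L^{-2},&t\ge\tau .\end{cases}$$
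We set $b=1$ if its formula is undefined. The schedule gathers information $w\sqrt T$ in every input direction early, and afterwards samples very close to the current estimate. It needs no knowledge beyond that used by the original schedule.

## 4. Theoretical analysis

**Assumption 3.** *$\theta_*$ lies in the interior of $\mathcal S$.*

Let $Z\in\mathbb R^{d\times n}$ and $\mathcal N\in\mathbb R$ be independent standard Gaussians. Define the quantiles $\chi_\delta$ and $\psi_\delta$ by
$$\mathbb P\big(\|ZF\|>\chi_\delta\big)=\delta,\qquad \mathbb P\big(2\sqrt d\,\|ZF\|+\sigma\mathcal N>\psi_\delta\big)=\delta .$$

The constants $c,C,k$ below may depend on $(\theta_*,Q,R,\mathcal S,S,h,\lambda)$, and $C_\varepsilon$ also depends on $\varepsilon$. They are locally uniform in $\theta_*$ and never depend on $T$ or $\delta$.

**Theorem 1.** *Let $n,d\ge1$ and let Assumptions 1–3 hold. For any $\varepsilon>0$ and $T\ge C_\varepsilon L^k$, the tuned schedule has the following guarantees.*

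*(a) With $w=\chi_\delta/\sqrt d$, with probability at least $1-\delta$,*
$$\bar R_T\le\big(2\sqrt d\,\chi_\delta+\varepsilon\big)\sqrt T .$$

*(b) With $w=\sqrt m+2\mu\sqrt{2\ell/\nu}$, with probability at least $1-\delta$,*
$$R_T\le\Big(2d\sqrt m+\sqrt{2\nu\log(1/\delta)}+\varepsilon\Big)\sqrt T .$$

**Theorem 2.** *Let Assumptions 1–2 hold, let $\varepsilon>0$ and let $T\ge C_\varepsilon L^k$. For every algorithm, even one that depends on $(\theta_*,T,\delta)$, there are systems $\theta,\theta'$ within distance $T^{-1/6}$ of $\theta_*$ such that*
$$\mathbb P_\theta\Big(\bar R_T>(2\sqrt d\,\chi_\delta-\varepsilon)\sqrt T\Big)>\delta,\qquad \mathbb P_{\theta'}\Big(R_T>(\psi_\delta-\varepsilon)\sqrt T\Big)>\delta .$$
*Each regret is measured against the system that generates the data.*

Theorem 1(a) is therefore locally minimax optimal, constant included, at every confidence level.

For the regret, let $\Phi$ be the normal distribution function. Since $\|ZF\|$ is at least $\sqrt\mu$ times a standard normal variable, $\psi_\delta\ge\sqrt\nu\,\Phi^{-1}(1-\delta)$. So as $\delta\to0$ with $T\ge CL^k$, the optimal bound on $R_T$ is
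$$(1+o(1))\sqrt{2(\sigma^2+4d\mu)\,T\log(1/\delta)},$$
and Theorem 1(b) attains it. The optimal controller's total cost has asymptotic variance $\sigma^2T$. At high confidence, ignorance of the system acts as an extra variance of $4d\mu$ per step.

Since $\nu\le2n\|P\|_2^2+4(n+d)\mu$, the leading terms in Theorem 1(b) are of order $\sqrt{d^2nT}+\sqrt{(n+d)T\log(1/\delta)}$ for bounded system norms. In Simchowitz & Foster (2020), $\log(1/\delta)$ multiplies $d^2n$.

The same analysis determines the regret of the original schedule.

**Theorem 3.** *Let Assumptions 1–3 hold and let $T\ge CL^k$. Under the original schedule, with probability at least $1-\delta$,*
$$\Big|R_T-nd\sqrt{(2n+d+4)\,m\,T\log T}\Big|\le C\sqrt{T\log(1/\delta)},$$
*and the same holds for $\bar R_T$.*

At fixed $\delta$, the original schedule thus loses a factor of order $\sqrt{\log T}$, which no sharper analysis could remove.

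### 4.1. Challenges and Main Tools

Proofs based on the probability of an optimistic sample lose constant factors. We instead follow the information created by the samples. Faradonbeh et al. (2020) and Abeille et al. (2025) used this general approach to obtain rates. Here we need the information to first order, on an event whose failure probability is much smaller than $\delta$.

**Conventions.** $O(a)$ and $\widetilde O(a)$ denote quantities of norm at most $Ca$ and $L^ka$. The lower bound on $T$ lets us take $L$ large and absorb any fixed power of $L$ into a power of $T$.

Estimates hold on an event $\Omega$, which is the intersection of a bounded number of events that each fail with probability at most $e^{-L}$. Hence $\mathbb P(\Omega^c)\le C\delta/T$. We add events to $\Omega$ as needed. Union bounds over time only affect constants, because $T\le e^L$. On $\Omega$, (2) holds, and the noises, first proposals and auxiliary standard Gaussian matrices have norm $O(\sqrt L)$.

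We also use the following fact. Suppose that each increment of a martingale is a polynomial of degree at most two in a fresh standard Gaussian, with predictable coefficients that are $\widetilde O(a_s)$ on $\Omega$ for deterministic $a_s$. Then its partial sums are $\widetilde O((\sum_{s<t}a_s^2)^{1/2})$. To see this, discard the increments whose coefficients violate the bound and apply Bernstein's inequality.

**Regret decomposition.** Let $x^\circ_0=0$ and $x^\circ_{t+1}=A_cx_t^\circ+\epsilon_{t+1}$ be the optimal trajectory, and put
$$\mathcal M_t=\sum_{s<t}\big(2\epsilon_{s+1}^\top Gx^\circ_s+\epsilon_{s+1}^\top P\epsilon_{s+1}-J\big).$$

**Lemma 1.** *For any algorithm, on $\Omega$ and for $t\le T$, we have $\sum_{s<t}x_s^\circ x_s^{\circ\top}=t\Sigma+\widetilde O(\sqrt t)$ and*
$$\sum_{s<t}x_sx_s^\top=t\Sigma+\widetilde O\big(\sqrt t+\sqrt{t\bar R_t}+\bar R_t\big),\tag{3}$$
$$\sum_{s<t}c_s+x_t^\top Px_t=tJ+\bar R_t+\mathcal M_t+O\big(T^{-1/4}\bar R_t+LT^{1/4}\big).\tag{4}$$
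*The sum $\sum_{s<t}(x_s-x^\circ_s)\epsilon_{s+1}^\top$ obeys the same bound as the remainder in (4).*

**Information.** Let $\zeta_t=(x_t,y_t)$, and let $\mathcal V_t=O(1)+\sum_{s<t}\zeta_s\zeta_s^\top$ be the matrix $V_t$ in these coordinates. Define $X_t,N_t,W_t$ by
$$\mathcal V_t=\begin{pmatrix}X_t&X_tN_t^\top\\ N_tX_t&W_t+N_tX_tN_t^\top\end{pmatrix}.$$
The Schur complement $W_t$ is the information on $e$, and it is nondecreasing in $t$. Block elimination gives, for any $D\in\mathbb R^{d\times n}$,
$$\|\theta-\theta_*\|_{V_t}^2=\|\alpha+N_t^\top e\|_{X_t}^2+\|e\|^2_{W_t},\qquad \|z_t\|_{V_t^{-1}}\ge\|y_t-N_tx_t\|_{W_t^{-1}},\tag{5}$$
$$(-D\ \ I)\,\mathcal V_t\,(-D\ \ I)^\top=W_t+(N_t-D)X_t(N_t-D)^\top.\tag{6}$$

Hats and tildes denote the coordinates of $\widehat\theta_t$ and $\widetilde\theta_t$. With $\Xi_t=\sum_{s<t}x_s\epsilon_{s+1}^\top$, the normal equations give
$$W_t\widehat e_t=\sum_{s<t}y_s\epsilon_{s+1}^\top-N_t\Xi_t+O(1+\|N_t\|).\tag{7}$$
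The first proposal at time $t$ has $e$-coordinate $\widehat e_t+\beta_tW_t^{-1/2}\eta'_t$, where $\eta_t'$ is standard Gaussian and independent of $\mathcal F^x_t$.

The next three lemmas hold on $\Omega$ for both schedules.

**Lemma 2.** *We have $z_t=\widetilde O(1)$ and $r_t^2\le CL$ for $t\le T$. For $t\ge t_0$, the first proposal is accepted, $L^{-2}\le\beta_t\le L^4$, and both $\widehat\theta_t$ and $\widetilde\theta_t$ are within $\widetilde O(T^{-1/16})$ of $\theta_*$.*

**Lemma 3.** *For $t_1:=\lceil T^{2/3}\rceil\le t\le T$,*
$$\bar R_t,\,W_t=\widetilde O(\sqrt t),\qquad W_t^{-1}=\widetilde O(t^{-1/2}),\qquad N_t,\,\widehat e_t,\,\widetilde e_t=\widetilde O(t^{-1/4}),$$
$$X_t=t\Sigma+\widetilde O(t^{3/4}),\qquad y_t=-\widetilde e_tGx_t+\widetilde O(t^{-1/2}).$$

Halder et al. (2025) showed that variance inflation stabilizes the allocation of TS in multi-armed bandits. Here it makes $W_t$ nearly a multiple of the identity, which is the shape the lower bound calls for.

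**Lemma 4.** *Let $T/L^6\le T'\le T$ and $a,\beta\ge1$. Suppose that $c\beta\le\beta_t\le C\beta$ and $\|\widehat e_t\|_{W_t}^2\le a$ for $t_1\le t<T'$. Put*
$$v=\Big(2\sum_{t=t_1}^{T'-1}\beta_t^2\|Gx_t\|^2\Big)^{1/2},\qquad \Delta=\frac{a\sqrt{T'}}\beta .$$
*Then $W_{T'}$ and $\sum_{t<T'}y_ty_t^\top$ both equal $vI+O(\Delta)$, and $\|N_{T'}X_{T'}^{1/2}\|^2=O(\Delta)$.*

After time $\tau$ the estimate still moves, and its movements excite the system and move it further. We show that this feedback is negligible, which gives the distribution of the pseudo-regret.

**Lemma 5.** *Use the tuned schedule with either target of Theorem 1, and let $T\ge C_\varepsilon L^k$. There is a standard Gaussian matrix $Z$, determined by $\mathcal F_\tau^x$ and independent randomness, such that on $\Omega$, outside an event of probability $\varepsilon\delta$,*
$$\bar R_T=\sqrt T\,\big(dw+\|ZF\|^2/w+O(L^{-1/2})\big).$$

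The last lemma shows that no other information matrix does better, at any confidence level.

**Lemma 6.** *For all $W\succ0$, $D\in\mathbb R^{d\times n}$ and $q\in\mathbb R$,*
$$\mathbb P\big(\mathrm{Tr}W+T\|D-W^{-1/2}ZF\|^2\le q\big)\le\mathbb P\big(2\sqrt{dT}\,\|ZF\|\le q\big).$$

## 5. Proof

We first record how the quantiles respond to small changes. Let $\varphi$ be a $C$-Lipschitz function of a standard Gaussian vector. Gaussian isoperimetry (Borell, 1975) states that $\Phi^{-1}(\mathbb P(\varphi\le q))$ grows by at least $u/C$ when $q$ grows by $u$. The normal hazard rate is bounded below on $[-1,\infty)$. So if $\mathbb P(\varphi>q)=\delta\le1/2$ and $0<u<1$, then
$$\mathbb P(\varphi>q+u)\le(1-cu)\delta,\qquad \mathbb P(\varphi>q-u)\ge(1+cu)\delta.\tag{8}$$
This applies to $\chi_\delta$ and to $\psi_\delta$.

Both targets $w$ lie between $c\sqrt\ell$ and $C\sqrt\ell$. Since $F(\theta)$ is smooth and $\|Z\|\le C\sqrt L$ with probability $1-e^{-L}$, (8) also gives, near $\theta_*$,
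$$w(\theta)=w+\widetilde O(\|\theta-\theta_*\|+1/T).\tag{9}$$

### 5.1. Decomposing the regret

*Proof of Lemma 1.* We have $x_{t+1}-x^\circ_{t+1}=A_c(x_t-x_t^\circ)+B_*\Psi^{-1/2}y_t$. Stability of $A_c$ and Young's convolution inequality give
$$\sum_{s\le t}\|x_s-x_s^\circ\|^2\le C\bar R_t .$$
The Gaussian vector $(x^\circ_s)_{s<t}$ has a covariance of bounded spectral norm. Bernstein's inequality for Gaussian quadratic forms gives the first claim, and Cauchy–Schwarz then gives (3).

Completing the square with (1),
$$c_s-J=\|y_s\|^2+x_s^\top Px_s-x_{s+1}^\top Px_{s+1}+2\epsilon_{s+1}^\top\big(Gx_s+PB_*\Psi^{-1/2}y_s\big)+\epsilon_{s+1}^\top P\epsilon_{s+1}-J .$$
Sum over $s<t$. The remainder in (4), like each entry of $\sum(x_s-x_s^\circ)\epsilon_{s+1}^\top$, is a martingale with conditionally Gaussian increments and predictable variation at most $C\bar R_t$. Apply the maximal inequality to its exponential supermartingales with parameters $\pm T^{-1/4}$. ∎

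### 5.2. Bounding the state and the estimation error

*Proof of Lemma 2.* We proceed in four steps.

**1) The sampling distribution.** Let $t<t_0$ be a sampling time at which (2) holds. Put $\Lambda_t=I+V_t/r_t^2$ and $\xi_t=\Lambda_t^{1/2}(\widetilde\theta_t-\theta_*)$. If $\theta=\theta_*+\Lambda_t^{-1/2}\xi$ lies in $\mathcal S$, then (2) and the boundedness of $\mathcal S$ give
$$\tfrac14\|\xi\|^2-C\le\frac{\|\theta-\widehat\theta_t\|_{V_t}^2}{2r_t^2}\le\|\xi\|^2+1 .$$
By Assumption 3, there is $\varrho>0$ such that $\theta\in\mathcal S$ whenever $\|\xi\|\le\varrho$. Thus, given $\mathcal F_t^x$, the density of $\xi_t$ is at least $c$ on this ball and at most $Ce^{-\|\xi\|^2/4}$ everywhere. In particular, $\|\widetilde\theta_t-\theta_*\|_{V_t}\le C\sqrt L\,r_t$ on $\Omega$.

**2) The state.** We count the blocks in which the state can grow, adapting an idea of Abbasi-Yadkori & Szepesvári (2011). Let $\bar x=2+\max_{t\le t_0}\|x_t\|$ and $\gamma=C(L+\log\bar x)$. For large $C$, step 1 gives $\|\widetilde\theta_t-\theta_*\|_{V_t}\le\gamma$. Unrolling the dynamics around $A_c(\widetilde\theta_t)$ over one block,
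$$\|x_{t+h}\|\le\rho\|x_t\|+C\gamma\max_{j<h}\|z_{t+j}\|_{V_t^{-1}}+C\sqrt L .$$
All states and controls in the block, and $x_{t+h}$, are also $O(\|x_t\|+\sqrt L)$.

Call the block *bad* if $\|x_{t+h}\|>\|x_t\|\ge\gamma$. In a bad block, some vector $z'=\gamma z_{t+j}/\|x_t\|$ satisfies
$$\|z'\|_{V_t^{-1}}\ge c,\qquad \|z'\|\le C\gamma,\qquad z'z'^\top\preceq z_{t+j}z_{t+j}^\top .$$
The matrix $\lambda I+\sum z'z'^\top$, summed over earlier bad blocks, is at most $V_t$. So each bad block multiplies its determinant by at least $1+c^2$. The number $n_b$ of bad blocks therefore satisfies $(1+c^2)^{n_b}\le(1+Cn_b\gamma^2)^{n+d}$, which gives $n_b\le C\log\gamma$.

For a suitable $C'$, the quantity $\max(\|x_t\|,C'\gamma)$ increases only across bad blocks, and then by a bounded factor. Hence $\bar x\le\gamma^C=(C(L+\log\bar x))^C$. This implies $\bar x=\widetilde O(1)$.

**3) Excitation.** Fix a sampling time $0<t<t_0$. Let $\omega_t=\lambda_{\min}(V_t)$, with unit eigenvector $\phi=(\phi_x,\phi_u)$. Put $\kappa=(1+\omega_t/r_t^2)^{-1/2}$, so that $c\,\omega_t^{-1/2}\le\kappa\le1$, and define
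$$f(\xi)=\phi_x+K(\theta_*+\Lambda_t^{-1/2}\xi)^\top\phi_u .$$
Then $\phi^\top z_t=f(\xi_t)^\top x_t$. The map $f$ is $\mathcal F_{t-1}$-measurable and $C\kappa$-Lipschitz on $\{\|\xi\|\le\varrho\}$.

We claim that $\|f\|\ge c\kappa$ somewhere in $\{\|\xi\|\le\varrho/2\}$. Fix a small constant $s>0$. If $\|f(0)\|\ge s$, we are done. Otherwise $\|\phi_u\|\ge c$. Choose a unit vector $g$ with $\|G^\top g\|=\|G\|_2$. The point $\xi=s\phi g^\top$ has coordinates $\alpha=s\kappa f(0)g^\top$ and $e=s\kappa\Psi^{-1/2}\phi_ug^\top$. By Proposition 1,
$$f(\xi)-f(0)=-s\kappa\,(\phi_u^\top\Psi^{-1}\phi_u)\,G^\top g+O(s^2\kappa).$$
Since $G\ne0$, the claim follows for small $s$.

By the Lipschitz bound, $\|f\|\ge c\kappa$ on a ball of fixed radius inside $\{\|\xi\|\le\varrho\}$. For each $\xi$ in that ball, $|f(\xi)^\top x_t|\ge c\kappa$ with probability at least $1/2$ given $\mathcal F_{t-1}$, because $x_t$ is conditionally Gaussian with covariance $I$. By step 1 and Fubini's theorem,
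$$\mathbb P\big(\text{(2) fails at time }t,\text{ or }|\phi^\top z_t|\ge c\kappa\ \big|\ \mathcal F_{t-1}\big)\ge c .$$
By Azuma's inequality, on $\Omega$ at least $ct_0$ steps satisfy $\|z_t\|^2_{V_t^{-1}}\ge c/\omega_t^2\ge c/\omega_{t_0}^2$. Proposition 2 and step 2 give $ct_0/\omega_{t_0}^2\le CL$. Therefore $V_{t_0}^{-1}=\widetilde O(T^{-1/8})$.

**4) After $t_0$.** By (2), $\widehat\theta_{t_0}-\theta_*=\widetilde O(T^{-1/16})$. By (9), $b$ is then of order $\sqrt\ell\,L^3$.

We argue by induction, as long as past states have norm at most $T$. Then $r_t^2\le CL$, so the estimate and the first proposal are within $\widetilde O(T^{-1/16})$ of $\theta_*$, and the proposal is accepted. Since $A_c^\top PA_c\preceq P-Q$, all these proposals give true closed loops that contract $\|\cdot\|_P$ by a fixed factor. Thus $\|x_{t+1}\|\le C(\|x_{t_0}\|+\sqrt L)=\widetilde O(1)$, which closes the induction. ∎

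### 5.3. Computing the information

*Proof of Lemma 3.* For $t\ge T^{1/3}$, Lemma 2 gives $\bar R_t=\widetilde O(T^{1/4}+tT^{-1/8})=\widetilde O(tT^{-1/12})$. By (3), $X_t\succeq tI/2$. Moreover,
$$\mathrm{Tr}W_t+\|N_tX_t^{1/2}\|^2=\bar R_t+O(1),\tag{10}$$
so $N_t=\widetilde O(T^{-1/24})$ and $W_t=\widetilde O(tT^{-1/12})$.

Now let $\omega_t=\lambda_{\min}(W_t)$, with unit eigenvector $\phi$. Since $\|\widetilde\theta_t-\theta_*\|_{V_t}=\widetilde O(1)$, (5) gives $\widehat e_t,\widetilde e_t=\widetilde O(\omega_t^{-1/2})$ and $\widetilde\alpha_t=-N_t^\top\widetilde e_t+\widetilde O(t^{-1/2})$. Proposition 1 yields
$$y_t=-\widetilde e_tGx_t+\widetilde O\big(t^{-1/2}+\|N_t\|\|\widetilde e_t\|+\|\widetilde e_t\|^2\big).\tag{11}$$
The remainder is $\widetilde O(T^{-1/24}\omega_t^{-1/2})$.

Apart from this remainder, $\phi^\top(y_t-N_tx_t)$ is an $\mathcal F_t^x$-measurable term minus $\beta_t\omega_t^{-1/2}\phi^\top\eta_t'Gx_t$. Given $\mathcal F_{t-1}$, we have $\|Gx_t\|\ge c$ with probability at least $1/2$. By Gaussian anti-concentration, this expression then exceeds $c\beta_t\omega_t^{-1/2}$ in absolute value with conditional probability at least $c$.

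By Azuma's inequality and (5), for each $t\ge2T^{1/3}$ a constant fraction of the steps $s\in[t/2,t)$ satisfy $\|z_s\|^2_{V_s^{-1}}\ge cL^{-4}/\omega_t^2$. Proposition 2 gives $\omega_t^{-1}=\widetilde O(t^{-1/2})$. Hence $\widehat e_t,\widetilde e_t,y_t=\widetilde O(t^{-1/4})$ for these $t$, and $\bar R_t=\widetilde O(\sqrt t)$ for $t\ge t_1$. The other claims follow from (3), (10) and (11). ∎

*Proof of Lemma 4.* For $s\ge t_1$, write $y_s=p_s+o_s+\widetilde O(s^{-1/2})$, where
$$p_s=-\beta_sW_s^{-1/2}\eta_s'Gx_s,\qquad o_s=-\widehat e_sGx_s .$$
Put $\Gamma_s=\mathbb E[p_sp_s^\top\mid\mathcal F_s^x]=\beta_s^2\|Gx_s\|^2W_s^{-1}$ and $U_t=\sum_{s=t_1}^{t-1}\Gamma_s$.

Over $t_1\le s<t$, the martingales $\sum(p_sp_s^\top-\Gamma_s)$ and $\sum p_so_s^\top$ are $\widetilde O(1)$, and $\sum p_sx_s^\top=\widetilde O(t^{1/4})$. By (6),
$$W_t\succeq\sum_{s=t_1}^{t-1}(y_s-N_tx_s)(y_s-N_tx_s)^\top .$$
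Expand this sum and drop the positive terms $(o_s-N_tx_s)(o_s-N_tx_s)^\top$. Also expand $\sum y_sy_s^\top$, using $\bar R_{t_1}=\widetilde O(T^{1/3})$. We obtain
$$U_t-\widetilde O(T^{1/3})I\ \preceq\ W_t\ \preceq\ W_t+N_tX_tN_t^\top\ \preceq\ U_t+\Big(\sum_{s=t_1}^{t-1}\|o_s\|^2+\widetilde O(T^{1/3})\Big)I.\tag{12}$$

Let $T^{3/4}\le t\le T'$, let $\phi$ be a unit vector, and put $f=\phi^\top W_t\phi$. For $s\le t$ we have $\phi^\top W_s^{-1}\phi\ge1/f$, and Lemma 3 gives $\sum_{s=t_1}^{t-1}\|Gx_s\|^2\ge mt/2$. So (12) implies $f\ge c\beta^2t/f-\widetilde O(T^{1/3})$. Hence $W_t\succeq c\beta\sqrt t\,I$.

By Lemma 3 and summation by parts, $\sum_{s=t_1}^{T'-1}\|x_s\|^2/\sqrt s\le C\sqrt{T'}$. The steps before $T^{3/4}$ contribute only $\widetilde O(T^{3/8})$ to the next two sums, so
$$\sum_{s=t_1}^{T'-1}\|o_s\|^2\le C\Delta,\qquad \sum_{s=t_1}^{T'-1}\|\Gamma_s\|\le C\beta\sqrt{T'} .$$
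Thus all four matrices in (12) are within $O(\Delta)$ of $U_t$ for $t_1\le t\le T'$.

Finally, $W_s\Gamma_s=\beta_s^2\|Gx_s\|^2I$. Therefore
$$U_{T'}^2=\sum_s\big(U_s\Gamma_s+\Gamma_sU_s+\Gamma_s^2\big)=v^2I+O(\Delta\beta\sqrt{T'})+\widetilde O(1).$$
Since $U_{T'}\succeq0$ and $v\ge c\beta\sqrt{T'}$, every eigenvalue of $U_{T'}$ is $v+O(\Delta)$. The claims now follow from (12). ∎

### 5.4. The distribution of the pseudo-regret

*Proof of Lemma 5.* **1) Up to time $\tau$.** Apply Lemma 4 with $T'=\tau$, $\beta=b$ and $a=CL$. By Lemma 3 and (9), $v=w\sqrt T+\widetilde O(T^{7/16})$. Hence
$$W_\tau-w\sqrt T\,I,\qquad \sum_{t<\tau}y_ty_t^\top-w\sqrt T\,I,\qquad \|N_\tau X_\tau^{1/2}\|^2\quad\text{are all }O(\sqrt T/L^5).\tag{13}$$

Put $\bar v=w\sqrt T+C\sqrt T/L^5$, which is deterministic. Let $\tau'$ be the first $t$ with $\sum_{s\le t}y_sy_s^\top\not\preceq\bar vI$, capped at $\tau$. With an independent standard Gaussian matrix $Z'$, define
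$$\sqrt{\bar v}\,Z=\sum_{t<\tau'}y_t\epsilon_{t+1}^\top+\Big(\bar vI-\sum_{t<\tau'}y_ty_t^\top\Big)^{1/2}Z' .$$
This is a martingale sum with conditionally Gaussian increments, whose total conditional covariance is exactly $\bar v$ times the identity. Its complex exponential martingales are bounded, and taking their expectations shows that $Z$ is standard Gaussian.

On $\Omega$ we have $\tau'=\tau$ and $\|\Xi_\tau\|^2\le C\tau L$. By (13), both $N_\tau\Xi_\tau$ and the term containing $Z'$ are $O(T^{1/4}/L^2)$. Then (7) gives
$$\widehat e_\tau=T^{-1/4}\big(Z/\sqrt w+O(L^{-2})\big).\tag{14}$$

**2) After time $\tau$.** Put $D=-\widehat e_\tau G$, $\ y_t'=y_t-Dx_t$, and
$$H_t=\frac{\sqrt T}{L^3}+\sum_{s=\tau}^{t-1}\|y'_s\|^2 .$$
The left side of (6) grows by $y_t'y_t'^\top$ at each step. With (13) and (14), this gives
$$\mathrm{Tr}(W_t-W_\tau)+\|(N_t-D)X_t^{1/2}\|^2\le CH_t.\tag{15}$$
Subtracting (7) at times $t$ and $\tau$,
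$$W_t(\widehat e_t-\widehat e_\tau)=\sum_{s=\tau}^{t-1}y_s'\epsilon_{s+1}^\top-(N_t-D)\Xi_t+(N_\tau-D)\Xi_\tau-(W_t-W_\tau)\widehat e_\tau+O(1).\tag{16}$$

While $\tau\le t\le T$ and $H_t\le\sqrt T$, both $H_t$ and $\mathrm{Tr}X_t$ range over $O(\log L)$ dyadic intervals on $\Omega$. Apply the Gaussian martingale maximal inequality on each interval. Outside an event of probability $\varepsilon\delta$, for all such $t$,
$$\Big\|\sum_{s=\tau}^{t-1}y_s'\epsilon_{s+1}^\top\Big\|^2\le a'H_t,\qquad \|\Xi_t\|^2\le a't,\qquad\text{where } a'=C\log\frac{\log L}{\varepsilon\delta}.$$

We show by induction that $H_t\le\sqrt T/L^2$. If this holds at time $t$, then (14) and (15) give $\|(W_t-W_\tau)\widehat e_\tau\|^2\le CH_t^2L/\sqrt T\le CH_t$. Since $W_t\succeq c\sqrt{\ell T}\,I$, (15) and (16) yield
$$\|\widehat e_t-\widehat e_\tau\|^2\le\frac{Ca'H_t}{\ell T}.$$
Also $\|\widetilde e_t-\widehat e_t\|^2\le CL^{-3}T^{-1/2}\le CH_t/T$. By the expansion of $y_t$ in Lemma 3,
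$$H_{t+1}\le H_t\Big(1+\frac{Ca'}{\ell}\cdot\frac{1+\|x_t\|^2}T\Big).$$
As $\sum_{t<T}\|x_t\|^2\le CT$ and $\ell\ge\log2$, we get
$$H_{t+1}\le e^{Ca'/\ell}\,\frac{\sqrt T}{L^3}\le C\Big(\frac{\log L}{\varepsilon}\Big)^{C}\frac{\sqrt T}{L^3}.$$
This is at most $\sqrt T/L^2$ for $T\ge C_\varepsilon$, which closes the induction.

**3) Conclusion.** By Lemma 3 and (14),
$$\sum_{t=\tau}^{T-1}\|Dx_t\|^2=\sqrt T\big(\|ZF\|^2/w+O(L^{-3/2})\big)=O(L\sqrt T).$$
By Cauchy–Schwarz and the bound on $H_T$, replacing $Dx_t$ by $y_t$ changes this sum by $O(\sqrt{T/L})$. It remains to add $\bar R_\tau=dw\sqrt T+O(\sqrt T/L^5)$. ∎

### 5.5. Bounding the regret from above

Lemmas 1–3 give $R_T=\bar R_T+\mathcal M_T+\widetilde O(T^{1/4})$ on $\Omega$. For $|\kappa|\le c$, a Gaussian integral gives
$$\log\mathbb E\big[e^{\kappa(\mathcal M_{t+1}-\mathcal M_t)}\mid\mathcal F_t\big]\le(1+C|\kappa|)\,\kappa^2\big(\mathrm{Tr}(P^2)+2\|Gx_t^\circ\|^2\big).\tag{17}$$
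If $\kappa=\widetilde O(T^{-1/2})$, then on $\Omega$ the right sides sum over $t<T'$ to $\kappa^2\sigma^2T'/2+\widetilde O(T^{-1/4})$, for any $T'\le T$.

*Proof of Theorem 1.* Take $\varepsilon$ small. It suffices to prove the bounds with $O(\varepsilon)$ in place of $\varepsilon$. The event $\Omega$ and the conclusion of Lemma 5 hold together with probability at least $1-2\varepsilon\delta$.

(a) By (8), $\|ZF\|\le\chi_\delta+C\varepsilon$ outside an event of probability $(1-2\varepsilon)\delta$. With $w=\chi_\delta/\sqrt d$ and $\chi_\delta\ge c$, Lemma 5 gives $\bar R_T/\sqrt T\le2\sqrt d\,\chi_\delta+O(\varepsilon)$.

(b) Put $s=\sqrt{2\ell/\nu}$, so that $w=\sqrt m+2s\mu$. If $\mu_1,\dots,\mu_n$ are the eigenvalues of $FF^\top$, then
$$\log\mathbb E\,e^{s\|ZF\|^2/w}=-\frac d2\sum_i\log\Big(1-\frac{2s\mu_i}w\Big)\le\frac{sdm}{w-2s\mu}=sd\sqrt m .$$
Multiply $e^{s\|ZF\|^2/w}$ by the supermartingale that (17) defines on $[\tau,T]$ with $\kappa=s/\sqrt T$. The latter has conditional mean at most one given $Z$. By Markov's inequality, on $\Omega$ and outside an event of probability $(1-2\varepsilon)\delta$,
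$$\frac{\|ZF\|^2}w+\frac{\mathcal M_T-\mathcal M_\tau}{\sqrt T}\le d\sqrt m+\frac\ell s+\frac{s\sigma^2}2+O(\varepsilon).$$
Also, (17) with $\kappa=\sqrt{L/\tau}$ gives $\mathcal M_\tau\le C\sqrt{\tau L}\le\varepsilon\sqrt T$ on $\Omega$. Adding $dw=d\sqrt m+2ds\mu$,
$$\frac{R_T}{\sqrt T}\le2d\sqrt m+\frac\ell s+\frac{s\nu}2+O(\varepsilon)=2d\sqrt m+\sqrt{2\nu\ell}+O(\varepsilon).\qquad∎$$

*Proof of Theorem 3.* Let $\Lambda^{(j)}=L^{-k}\,\mathrm{diag}(2^jI_n,2^{j/2}I_d)$. By Lemma 3 and (5), for large $k$ we have $\Lambda^{(j)}\preceq\mathcal V_t\preceq L^{2k}\Lambda^{(j)}$ for all $t\in[2^j,2^{j+1})\cap[t_1,T]$.

Apply Proposition 2 with each $\Lambda^{(j)}$ and $\delta'=\delta/L^2$, and note that $\Lambda^{(j)}+\sum_{s<t}\zeta_s\zeta_s^\top\preceq2\mathcal V_t$. Outside an event of probability $C\delta/L$, we get $\|\widehat\theta_t-\theta_*\|_{V_t}^2\le C\log(L/\delta)$ on $[t_1,T]$.

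Lemma 4, with $T'=T$ and $\beta=\sqrt L$, now gives
$$\bar R_T=dv+O\big(\log(L/\delta)\sqrt{T/L}\big)=dv+O(\sqrt{T\ell}).$$
For $t\ge T/L$, Lemma 3 gives $\log\det V_t=(n+d/2)\log T+O(\log L)$. Hence
$$r_t=n\sqrt{(n+d/2+2)\log T}+O(\sqrt\ell).$$
The steps before $T/L$ contribute $O(T)$ to $v^2$. Therefore $v=n\sqrt{(2n+d+4)\,mT\log T}+O(\sqrt{T\ell})$.

Finally, (17) with $\kappa=\pm\sqrt{\ell/T}$ gives $|\mathcal M_T|\le C\sqrt{T\ell}$ on $\Omega$, outside an event of probability $\delta/2$. ∎

### 5.6. Bounding the regret from below

*Proof of Lemma 6.* A centered Gaussian measure gives a centered ball at least as much mass as any translate of it (Anderson, 1955). So we may take $D=0$. By rotation invariance, we may also take $W=\mathrm{diag}(w_1,\dots,w_d)$. With $Z_i$ the rows of $Z$, the probability becomes
$$p(w_1,\dots,w_d)=\mathbb P\Big(\sum_i\Big(w_i+\frac{T\|Z_iF\|^2}{w_i}\Big)\le q\Big).$$
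The sum is jointly convex in $(w_1,\dots,w_d,Z)$. Marginals of log-concave functions are log-concave (Prékopa, 1973), so $p$ is log-concave. It is also symmetric, so it does not decrease when every $w_i$ is replaced by their mean $\bar w$. Finally, $d\bar w+T\|ZF\|^2/\bar w\ge2\sqrt{dT}\,\|ZF\|$. ∎

*Proof of Theorem 2.* As in classical local minimax theory (Hájek, 1972), we draw the system from a prior that is wide at the relevant scale. In this proof, $y_t$, $\zeta_t$, $(\alpha,e)$ and all constants refer to $\theta_*$. The quantities $R_T$, $\bar R_t$, $\mathcal M_t$ and $x_t^\circ$ refer to the random system $\theta$.

**1) The prior.** Let $\vartheta=\binom\alpha e$ have independent columns with law $\mathcal N(0,\Pi^{-1})$, where
$$\Pi=\mathrm{diag}(T^{4/5}I_n,\ T^{2/5}I_d).$$
On $\Omega$ we have $\alpha=\widetilde O(T^{-2/5})$ and $e=\widetilde O(T^{-1/5})$, so $\|\theta-\theta_*\|\le T^{-1/6}$. Lemma 1 applies conditionally on such a $\theta$, with uniform constants.

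Let $T'=T-\lceil CL\rceil$, and call the trajectory up to $x_{T'}$ *the data*. Since $x_{t+1}-\theta_*^\top z_t=\vartheta^\top\zeta_t+\epsilon_{t+1}$, the posterior has independent Gaussian columns with precision $\mathcal V=\Pi+\sum_{t<T'}\zeta_t\zeta_t^\top$. Its mean $\widehat\vartheta$ satisfies
$$\mathcal V(\widehat\vartheta-\vartheta)=\sum_{t<T'}\zeta_t\epsilon_{t+1}^\top-\Pi\vartheta.\tag{18}$$
Decompose $\mathcal V$ into $X,N,W$ as in Section 4.1. Then
$$Z^x=X^{1/2}\big(\widehat\alpha-\alpha+N^\top(\widehat e-e)\big),\qquad Z^u=W^{1/2}(\widehat e-e)$$
are standard Gaussian matrices, independent of each other and of the data.

**2) The pseudo-regret.** Suppose that $\Omega$ holds and that $\bar R_{T'}=\widetilde O(\sqrt T)$. By (3), $X=T\Sigma+\widetilde O(T^{4/5})$. By Proposition 1,
$$D:=\Psi^{1/2}(K(\theta)-K)=-eG+\widetilde O(T^{-2/5}).$$
Using $\Psi(\theta)=\Psi+\widetilde O(T^{-1/5})$ and then (6),
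$$\bar R_{T'}=\sum_{t<T'}\|y_t-Dx_t\|^2+\widetilde O(T^{3/10})=\mathrm{Tr}W+\|(N-D)X^{1/2}\|^2+\widetilde O(T^{2/5}).$$
In particular, $N-D=\widetilde O(T^{-1/4})$. Substituting the expansions of $X$ and $D$ gives
$$\bar R_{T'}=Y+\widetilde O(T^{2/5}),\qquad Y:=\mathrm{Tr}W+T\big\|N\Sigma^{1/2}+\widehat eF-W^{-1/2}Z^uF\big\|^2.\tag{19}$$
By Lemma 6, given the data, $Y$ stochastically dominates $2\sqrt{dT}\,\|ZF\|$.

Let $q=(2\sqrt d\,\chi_\delta-\varepsilon)\sqrt T$. By (19) and (8),
$$\mathbb P(\bar R_T\le q,\ \Omega)\le\mathbb P\big(2\sqrt{dT}\,\|ZF\|\le q+\tfrac\varepsilon2\sqrt T\big)\le1-(1+c\varepsilon)\delta .$$
If the first claim failed for every system in the ball, the left side would be at least $1-\delta-C\delta/T$. This is a contradiction for $T\ge C_\varepsilon$.

**3) The end of the horizon.** Now let $q=(\psi_\delta-\varepsilon)\sqrt T$, and suppose that $R_T\le q$ and that $\Omega$ holds. Put
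$$a_t=\sum_{s<t}c_s,\qquad H=\min_{T'\le t\le T}\big(a_t+x_t^\top P(\theta)x_t\big).$$
Since $Q\succ0$, we have $H-a_t\le C_0(a_{t+1}-a_t)$ on $[T',T]$ for some $C_0>1$. Equivalently, $H-a_{t+1}\le(1-1/C_0)(H-a_t)$. If the constant in $T'$ is large, this gives $H-a_{T+1}\le H/T$, so $H\le TJ(\theta)+q+O(1)$.

Apply (4) at the time that attains $H$. Since $\mathcal M_t=\widetilde O(\sqrt T)$ and its increments are $\widetilde O(1)$, we obtain
$$\bar R_{T'}=\widetilde O(\sqrt T),\qquad \bar R_{T'}+\mathcal M_{T'}\le q+\widetilde O(T^{1/4}).\tag{20}$$
In particular, step 2 applies.

**4) The fluctuations.** The upper block of (18) and Lemma 1 give
$$\sum_{t<T'}x_t^\circ\epsilon_{t+1}^\top=\sqrt T\,\Sigma^{1/2}Z^x+\widetilde O(T^{2/5}).$$
Replacing $P(\theta),G(\theta)$ by $P,G$ changes $\mathcal M_{T'}$ by $\widetilde O(T^{3/10})$. Therefore
$$\mathcal M_{T'}=2\sqrt T\,\mathrm{Tr}(FZ^x)+U+\widetilde O(T^{2/5}),\qquad U=\sum_{t<T'}\big(\epsilon_{t+1}^\top P\epsilon_{t+1}-\mathrm{Tr}P\big).$$

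Define $\widehat U$ like $U$, with $\epsilon_{t+1}$ replaced by the residual $\epsilon_{t+1}-(\widehat\vartheta-\vartheta)^\top\zeta_t$. It is a function of the data. On all of $\Omega$ we have $\|\widehat\vartheta-\vartheta\|_{\mathcal V}=O(\sqrt L)$, and (18) gives $\|\sum\zeta_t\epsilon_{t+1}^\top\|_{\mathcal V^{-1}}=O(\sqrt L)$. Expanding the squares gives $\widehat U=U+O(L)$.

Combining this with (19) and (20),
$$\mathbb P(R_T\le q,\ \Omega)\le\mathbb P\Big(Y+2\sqrt T\,\mathrm{Tr}(FZ^x)+\widehat U\le q+\widetilde O(T^{2/5})\Big).$$
Condition on the data and on $Z^x$. By Lemma 6, replacing $Y$ with an independent copy of $2\sqrt{dT}\,\|ZF\|$ can only increase the right side. The three terms are then independent, and the second has law $\mathcal N(0,4mT)$.

A sum of $T'$ centered i.i.d. variables with an exponential moment can be coupled with a Gaussian of the same variance so that they differ by at most $C\log T'+u$ with probability $1-Ce^{-cu}$ (Komlós et al., 1976). So $\widehat U$ can be coupled with $\mathcal N(0,2T\,\mathrm{Tr}(P^2))$ up to $\widetilde O(1)$, outside an event of probability $C\delta/T$. By (8),
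$$\mathbb P(R_T\le q,\ \Omega)\le\mathbb P\big(2\sqrt d\,\|ZF\|+\sigma\mathcal N\le\psi_\delta-\tfrac\varepsilon2\big)+\frac{C\delta}T\le1-(1+c\varepsilon)\delta .$$
We conclude as in step 2. ∎

## 6. Discussion

**The price of confidence.** For the pseudo-regret, the tuned schedule spends half of the budget $2\sqrt{dT}\chi_\delta$ on information and leaves the other half for the estimation error. For a scalar system, the optimal bound reads
$$\frac{2P|A_c|}{\sqrt{1-A_c^2}}\ \Phi^{-1}(1-\delta/2)\ \sqrt T .$$
In higher dimension, the whole spectrum of $F$ matters at moderate $\delta$, while its largest singular value governs the limit $\delta\to0$. The schedule explores early and is nearly greedy afterwards, so it is far from exact posterior sampling.

**Limitations.** The theorems require $T$ to exceed a polynomial in $L$. We have not tracked the constants in this threshold, and $C_\varepsilon$ grows quickly as $\varepsilon\to0$.

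Unlike the scalar theorem of Abeille & Lazaric (2018), our upper bounds exclude the boundary of $\mathcal S$, where rejection need not stop. We also exclude $A_*=0$, where $F=0$. See Vignola et al. (2026) for faster rates in degenerate LQ problems.

For $\bar R_T$ our bounds match at every $\delta$. For $R_T$ they match as $\delta\to0$, and the exact constant at a fixed $\delta$ remains open.
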